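# Under Linear Backup Assumptions, Policy Gradient can Avoid Spurious Local Optima Exactly When Value Iteration Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the policy gradient objective has no spurious local optima under function approximation. We consider families of finite discounted Markov decision processes defined by a *linear backup assumption*: the reward, and the next-step expectation of every function in a prescribed space, are affine in given features. States may share features, and the number of states and the horizon are unrestricted. We consider continuously differentiable policy classes that can approximate every greedy policy. We show that some such class has no spurious local optima throughout a family if and only if fitted Q-iteration converges to the optimal action values throughout that family. We also characterize the classes that have no spurious stationary points. Under linear Bellman completeness, Gaussian-perturbed greedy policies have none. For suitable features, every softmax over scores computed from each action's features has spurious local optima, whatever network computes the scores.

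## 1 Introduction

Value-based methods and policy gradient methods are usually analyzed with different tools. For tabular *Markov decision processes* (MDPs), Xie et al. [n.d.], building on Thomas [2014], argue that their guarantees go together: where value-based methods must converge, the policy gradient objective has no spurious optima.[1] With function approximation, the standard guarantee for value-based methods is *Bellman completeness* [Munos and Szepesvári, 2008; Zanette et al., 2020]. We ask whether the principle survives there, for which policy classes, and whether it has a converse.

The known conditions for a benign landscape in MDPs are sufficient ones. Bhandari and Russo [2024] use closure of the policy class under policy improvement, and Agarwal et al. [2021] use an accurate compatible critic. Mei et al. [2023] and Lin et al. [2025] give convergence conditions for log-linear policies in bandits. Closest to us, Golowich and Moitra [2024] show that linear Bellman completeness makes the action values of Gaussian-perturbed linear policies linear, and that the corresponding closure property can fail for softmax policies. Failure of closure defeats a proof, but does not by itself produce a local optimum. Local optima are known to occur under partial observability [Müller and Montúfar, 2022], where value-based methods also lack guarantees.

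We answer all three questions for families of finite MDPs defined by a linear backup assumption, and for differentiable policy classes that can approximate every greedy policy. Theorem 1 characterizes the classes with no spurious stationary points in such a family. Theorem 2 shows that a class without spurious local optima exists exactly when fitted Q-iteration converges in the whole family. In that case the Gaussian class works, and preconditioned gradient ascent on it converges at rate $O(1/k)$. Corollary 1 shows that softmax classes can fail under Bellman completeness. Corollary 2 gives a nonlinear Bellman complete value class for which every policy class that approximates its greedy policies fails.

The sufficiency arguments adapt the ideas cited above. The necessity results, and hence the two equivalences, are new to our knowledge. They rest on one construction: if a policy distinguishes two futures that the assumption treats as equal, then the family contains an MDP with a trap next to that policy.

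[1] Their last step needs the improvable state to be visited with positive probability. Lemma 1 below handles unvisited states, so we need no condition on the initial distribution.

## 2 Main Results

Fix a finite set $\mathcal X$ of observations, a finite action set $\mathcal A$, and features $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. We assume that $\phi(x,\cdot)$ is nonconstant for at least one $x$. The value class is

$$\mathcal F:=\{b+\langle w,\phi\rangle : b\in\mathbb R,\ w\in\mathbb R^d\}.$$

Let $\Pi$ be the set of policies $\pi(a|x)$, with distance $\|\pi-\pi'\|:=\max_x\sum_a|\pi(a|x)-\pi'(a|x)|$. For $f:\mathcal X\times\mathcal A\to\mathbb R$ we write

$$f^\pi(x):=\sum_a\pi(a|x)f(x,a),\qquad f^{\max}(x):=\max_a f(x,a).$$

We call $x$ *active for $f$* if $f(x,\cdot)$ is nonconstant.

An *MDP over $\mathcal X$* has a finite state set $\mathcal S$, an observation map $o:\mathcal S\to\mathcal X$, transitions $P$, an initial distribution $d^0$, a discount $\gamma\in(0,1)$, and a reward $r(o(s),a)$. We regard functions of observations as functions of states through $o$, and write $(Pg)(s,a):=\sum_{s'}P(s,a,s')g(o(s'))$.

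Let $\mathcal V\subseteq\mathbb R^{\mathcal X}$ be a subspace that contains the constants. The *linear backup assumption* given by $\mathcal V$ defines the family

$$\mathfrak M(\mathcal V):=\{\text{MDPs over }\mathcal X:\ r\in\mathcal F,\text{ and }Pg\in\mathcal F\text{ for all }g\in\mathcal V\}.$$

Several standard settings fit this definition.

- For $\mathcal V=\mathbb R^{\mathcal X}$, the family contains the linear MDPs with these features [Jin et al., 2020]. With one-hot features, it contains every tabular MDP on $\mathcal X$.
- For $\mathcal V_{\max}:=\operatorname{span}\{f^{\max}:f\in\mathcal F\}$, it consists of the linear Bellman complete MDPs, those in which $r+\gamma Pf^{\max}\in\mathcal F$ for all $f\in\mathcal F$.
- For $\mathcal V=\operatorname{span}\{f^\pi:f\in\mathcal F,\pi\in\Pi_0\}$, it expresses closure under evaluation of the policies in a set $\Pi_0$.
- If $\mathcal V$ contains only the constants, the dynamics are arbitrary and partially observed.

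We write $v^\pi$ and $q^\pi$ for the value functions, $J(\pi):=\sum_s d^0(s)v^\pi(s)$ for the objective, and $d^\pi(s):=\sum_t\gamma^t\Pr(S_t=s)$. The optimal values $q^*$ and $J^*$ are taken over all policies, including those that see the state.

A *policy class* is a $C^1$ map $\theta\mapsto\pi_\theta\in\Pi$ on an open set $\Theta\subseteq\mathbb R^m$, and $J(\theta):=J(\pi_\theta)$. The class is *rich* if, for every $f\in\mathcal F$, there are parameters $\theta_n$ with $f^{\pi_{\theta_n}}\to f^{\max}$. A stationary point or local maximizer $\theta$ is *spurious* if $J(\theta)<\sup_\Theta J$.

We use the performance difference identity [Kakade and Langford, 2002] and the policy gradient theorem [Sutton et al., 2000]:

$$J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\Big(\sum_a\pi'(a|s)q^\pi(s,a)-v^\pi(s)\Big),\tag{1}$$

$$\nabla J(\theta)=\sum_s d^{\pi_\theta}(s)\sum_a\nabla_\theta\pi_\theta(a|o(s))\,q^{\pi_\theta}(s,a).\tag{2}$$

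Our criterion consists of an evaluation condition and an improvement condition.

**(E)** For all $f\in\mathcal F$ and $\theta\in\Theta$, we have $f^{\pi_\theta}\in\mathcal V$.

**(I)** For all $f\in\mathcal F$ and $\theta\in\Theta$, there is $u\in\mathbb R^m$ such that $\langle u,\nabla_\theta f^{\pi_\theta}(x)\rangle>0$ at every $x$ that is active for $f$.

We first show that these conditions suffice.

**Lemma 1.** *Suppose that a rich policy class satisfies (E) and (I). Then in every MDP of $\mathfrak M(\mathcal V)$ we have $q^{\pi_\theta}\in\mathcal F$ for all $\theta$, $\sup_\Theta J=J^*$, and $J(\theta)=J^*$ at every stationary point.*

*Proof.* Since $\mathcal V$ is closed, richness and (E) give $f^{\max}\in\mathcal V$ for all $f\in\mathcal F$. The contractions $f\mapsto r+\gamma Pf^{\pi_\theta}$ and $f\mapsto r+\gamma Pf^{\max}$ therefore preserve $\mathcal F$. So their fixed points $q^{\pi_\theta}$ and $q^*$ lie in $\mathcal F$. Applying richness to $q^*$, and using (1) with $\pi$ optimal, gives $\sup_\Theta J=J^*$.

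Let $\theta$ be stationary, let $\pi=\pi_\theta$, and let $f\in\mathcal F$ represent $q^\pi$. Put $\mathcal C:=\{s:d^\pi(s)>0\}$. With $f$ held fixed, (2) reads

$$0=\sum_{s\in\mathcal C}d^\pi(s)\,\nabla_\theta f^{\pi_\theta}(o(s)).$$

The terms at inactive observations vanish. Taking the inner product with the direction from (I) shows that no state in $\mathcal C$ has an active observation. Thus $g_0:=f^{\max}-f^\pi$ belongs to $\mathcal V$, is nonnegative, and vanishes on $\mathcal C$.

An optimal policy might leave $\mathcal C$, so one more step is needed. Let $f_k\in\mathcal F$ represent $Pg_k$, and set $g_{k+1}:=f_k^{\max}\in\mathcal V$. We claim that each $g_k$ is nonnegative on $\mathcal S$ and vanishes on $\mathcal C$.

Suppose this holds for $g_k$. Then $f_k\ge0$ on $\mathcal S\times\mathcal A$. For $s\in\mathcal C$ we have $f_k^\pi(o(s))=0$, because $\pi$ never leaves $\mathcal C$. Hence $\theta$ minimizes $\theta'\mapsto f_k^{\pi_{\theta'}}(o(s))$, and the gradient of this function vanishes at $\theta$. By (I), $o(s)$ is not active for $f_k$. So $f_k(o(s),\cdot)=0$, which proves the claim.

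By induction on $k$, every stationary policy satisfies $\mathbf E[g_0(o(S_k))\mid S_0=s]\le g_k(o(s))$. Since $d^0$ is supported in $\mathcal C$, (1) gives

$$J^*-J(\theta)\le\sum_k\gamma^k\sum_s d^0(s)\,g_k(o(s))=0.\qquad\square$$

We now turn to necessity. Two distributions $\nu_+,\nu_-$ on $\mathcal X$ *agree on $\mathcal V$* if $\langle\nu_+,g\rangle=\langle\nu_-,g\rangle$ for all $g\in\mathcal V$. This is value equivalence in the sense of Grimm et al. [2020]. Define

$$\delta(g):=\min_{g'\in\mathcal V}\|g-g'\|_\infty .$$

If $\delta(g)>0$, then for every $\kappa>0$ there are distributions $\nu_\pm$ with full support that agree on $\mathcal V$ and satisfy

$$\langle\nu_+-\nu_-,g\rangle\ge2\delta(g)-\kappa.\tag{3}$$

Indeed, duality gives a vector $\sigma\perp\mathcal V$ with $\|\sigma\|_1=1$ and $\langle\sigma,g\rangle=\delta(g)$. Since $\mathcal V$ contains the constants, the positive and negative parts of $\sigma$ each have mass $1/2$. Double them, and mix each with the same small amount of the uniform distribution.

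The next lemma says that such a pair lets the environment shape the landscape almost at will. The environment estimates the agent's policy from its actions, and then chooses between the two futures. The estimate is a Bernstein polynomial, as in Bernoulli factories [Keane and O'Brien, 1994].

**Lemma 2.** *Let $\nu_\pm$ have full support and agree on $\mathcal V$. Let $r:\mathcal X\times\mathcal A\to\mathbb R$, let $c:\Pi\to[0,1]$ be continuous, and let $\eta>0$. There is an MDP over $\mathcal X$ with reward $r$ in which $Pg$ is constant for every $g\in\mathcal V$, and*

$$\Big|(1-\gamma)J(\pi)-\big\langle(1-c(\pi))\nu_-+c(\pi)\nu_+,\ r^\pi\big\rangle\Big|\le\eta\qquad\text{for all }\pi\in\Pi.$$

*Proof.* Put $p_\pi(x,a):=\nu_-(x)\pi(a|x)$. The map $\pi\mapsto p_\pi$ is a continuous injection of the compact set $\Pi$ into the simplex over $\mathcal X\times\mathcal A$. By the Tietze extension theorem, there is a continuous $[0,1]$-valued function $\tilde c$ on that simplex with $\tilde c(p_\pi)=c(\pi)$.

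Fix an integer $n\ge1$. A state is a pair consisting of a memory and an observation. The memory is $+$, or $-$, or a vector of counts of observation-action pairs with total less than $n$. The process starts with zero counts and an observation drawn from $\nu_-$. It then evolves as follows.

1. While the memory holds counts, the current observation-action pair is added to them. If the total is still less than $n$, the next observation is drawn from $\nu_-$.
2. When the new count vector $N$ has total $n$, the memory becomes $+$ with probability $\tilde c(N/n)$, and $-$ otherwise.
3. From then on the memory is fixed. Every observation accompanying memory $\pm$ is drawn afresh from $\nu_\pm$.

From every state and action, the law of the next observation is a mixture of $\nu_+$ and $\nu_-$. Hence $Pg=\langle\nu_-,g\rangle$ for all $g\in\mathcal V$.

Under $\pi\in\Pi$, the first $n$ observation-action pairs are independent with law $p_\pi$. Writing $c_n(\pi):=\mathbf E[\tilde c(N/n)]$, we obtain

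$$(1-\gamma)J(\pi)=\langle\nu_-,r^\pi\rangle+\gamma^n c_n(\pi)\,\langle\nu_+-\nu_-,r^\pi\rangle .$$

Since $\mathbf E\|N/n-p_\pi\|_2^2\le1/n$ and $\tilde c$ is uniformly continuous, $c_n\to c$ uniformly on $\Pi$. Choose $n$ large, and then $\gamma$ close to $1$. $\square$

Any violation of (E) can now be turned into a trap, with a loss that measures the violation.

**Lemma 3.** *Let $r:\mathcal X\times\mathcal A\to\mathbb R$ and $\theta_0\in\Theta$ satisfy $\delta_0:=\delta(r^{\pi_{\theta_0}})>0$. Suppose that $\pi_\theta$ is not constant on any neighborhood of $\theta_0$. Let $U$ be a neighborhood of $\theta_0$, and let $0<\varepsilon<\delta_0$. Then there is an MDP over $\mathcal X$ with reward $r$, in which $Pg$ is constant for all $g\in\mathcal V$, that has a local maximizer $\hat\theta\in U$ and a point $\theta'\in U$ with*

$$(1-\gamma)\big(J(\theta')-J(\hat\theta)\big)\ge2\delta_0-\varepsilon .$$

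*The same gap holds at every point of every continuous path in $\Pi$ that starts at $\pi_{\hat\theta}$ and along which $J$ does not decrease.*

*Proof.* Shrink $U$ to an open ball on which $\delta(r^{\pi_\theta})\ge\delta_0-\varepsilon/8$. Choose $\theta_1\in U$ at which the derivative of $\theta\mapsto\pi_\theta$ has its largest rank $k$ over $U$. Then $k\ge1$, and the rank is constant near $\theta_1$.

By the constant rank theorem, a neighborhood of $\theta_1$ in $U$ has coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{m-k}$, with $|y|<2$ and $|z|<1$, in which the policy is an injective function $\pi(y)$ of $y$ alone. We take $\theta_1$ as the origin and put $\pi_1:=\pi(0)$.

By (3), there are $\nu_\pm$ with full support that agree on $\mathcal V$ and satisfy

$$D:=\langle\nu_+-\nu_-,r^{\pi_1}\rangle\ge2\delta_0-\varepsilon/2 .$$

Set $L:=\langle\nu_-,r^{\pi_1}\rangle$ and $\eta:=\varepsilon/18$. Choose $\rho>0$ such that

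$$2\rho\|r\|_\infty\le\eta,\qquad 2\rho<\min_{|y|=1}\|\pi(y)-\pi_1\| .$$

Let $c(\pi):=\psi(\|\pi-\pi_1\|)$, where $\psi$ linearly interpolates

$$\psi(0)=5\eta/D<1,\qquad\psi(\rho)=0,\qquad\psi(2\rho)=1,$$

and equals $1$ beyond $2\rho$. Apply Lemma 2. If $\|\pi-\pi_1\|\le2\rho$, then $\|r^\pi-r^{\pi_1}\|_\infty\le\eta$, and so

$$\big|(1-\gamma)J(\pi)-L-c(\pi)D\big|\le2\eta .$$

This gives four bounds:

$$(1-\gamma)J(\pi)\ \begin{cases}\ \ge L+3\eta&\text{if }\pi=\pi_1,\\ \ \le L+2\eta&\text{if }\|\pi-\pi_1\|=\rho,\\ \ \le L+7\eta&\text{if }\|\pi-\pi_1\|\le\rho,\\ \ \ge L+D-2\eta&\text{if }\|\pi-\pi_1\|=2\rho .\end{cases}\tag{4}$$

Let $\hat y$ maximize $J(\pi(y))$ over the compact set $\{y:|y|\le1,\ \|\pi(y)-\pi_1\|\le\rho\}$. The choice of $\rho$ gives $|\hat y|<1$, and the first two bounds in (4) give $\|\pi(\hat y)-\pi_1\|<\rho$. So $\hat y$ is an interior point of that set. Since the policy does not depend on $z$, the point $\hat\theta$ with coordinates $(\hat y,0)$ is a local maximizer of $J$.

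By the intermediate value theorem, some $\theta'$ in the chart has $\|\pi_{\theta'}-\pi_1\|=2\rho$. The last two bounds in (4) give a gap of at least $D-9\eta\ge2\delta_0-\varepsilon$. Finally, by the first two bounds, a continuous path from $\pi_{\hat\theta}$ along which $J$ does not decrease cannot reach distance $\rho$ from $\pi_1$. The third bound therefore holds along the whole path. $\square$

We can now characterize the policy classes with a benign landscape.

**Theorem 1.** *A rich policy class has no spurious stationary point in any MDP of $\mathfrak M(\mathcal V)$ if and only if it satisfies (E) and (I). If it violates (E), then it has a spurious local maximizer in some MDP of $\mathfrak M(\mathcal V)$.*

*Proof.* Sufficiency is Lemma 1.

For $f\in\mathcal F$ and a distribution $\nu$ on $\mathcal X$, let $B(\nu,f)$ be the MDP with $\mathcal S=\mathcal X$, reward $f$, discount $1/2$, and $d^0=P(s,a,\cdot)=\nu$. It lies in $\mathfrak M(\mathcal V)$, and its objective is $2\langle\nu,f^{\pi_\theta}\rangle$.

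Suppose that $\nu$ gives positive mass to an observation that is active for $f$. The objectives of $B(\nu,f)$ and $B(\nu,-f)$ sum to zero. By richness, their suprema sum to $2\langle\nu,f^{\max}+(-f)^{\max}\rangle>0$. Therefore

$$\text{every }\theta\text{ is suboptimal in }B(\nu,f)\text{ or in }B(\nu,-f).\tag{5}$$

Suppose that (I) fails at $(f,\theta)$. Gordan's theorem of the alternative gives a distribution $\nu$ on the active observations with $\sum_x\nu(x)\nabla_\theta f^{\pi_\theta}(x)=0$. Then $\theta$ is stationary in both $B(\nu,f)$ and $B(\nu,-f)$. By (5), it is spurious in one of them.

Suppose that (E) fails at $(r,\theta_0)$. If $\pi_\theta$ is constant near $\theta_0$, then $\theta_0$ is a local maximizer in every MDP. It is spurious in one of them by (5), applied with $\nu$ uniform and any $f\in\mathcal F$ that has an active observation. Otherwise Lemma 3 applies, and its MDP lies in $\mathfrak M(\mathcal V)$ because $\mathcal F$ contains the constants. $\square$

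It remains to decide when (E) and (I) can be met. Let $a_x(z)$ be the first action that maximizes $\langle z,\phi(x,a)\rangle$. The *Gaussian class* is

$$\pi_\theta(a|x):=\Pr\big(a_x(\theta+\xi)=a\big),\qquad\theta\in\mathbb R^d,\quad\xi\sim\mathcal N(0,I).$$

Define

$$h_x(\theta):=\mathbf E\max_a\langle\theta+\xi,\phi(x,a)\rangle,\qquad D_\phi:=\max_{x,a,a'}\|\phi(x,a)-\phi(x,a')\|_2 .$$

The argument for (E) in the next lemma is due to Golowich and Moitra [2024].

**Lemma 4.** *The Gaussian class is smooth and rich. If $x$ is active for $\langle w,\phi\rangle$, then $w^\intercal\nabla^2h_x(\theta)w>0$, and the class satisfies (I). If $f^{\max}\in\mathcal V$ for all $f\in\mathcal F$, then it also satisfies (E).*

*Proof.* Each $\pi_\theta(a|x)$ is the Gaussian convolution of an indicator function, so it is smooth in $\theta$. The function $z\mapsto\max_a\langle z,\phi(x,a)\rangle$ is Lipschitz, with gradient $\phi(x,a_x(z))$ almost everywhere. Hence, for $f=b+\langle w,\phi\rangle$,

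$$\nabla h_x(\theta)=\sum_a\pi_\theta(a|x)\phi(x,a),\qquad f^{\pi_\theta}(x)=b+\langle w,\nabla h_x(\theta)\rangle.\tag{6}$$

For $\theta=tw$ with $t>0$, we have $f^{\max}-f^{\pi_\theta}\le D_\phi\sqrt d/t$. This proves richness.

Differentiating the Gaussian density gives

$$w^\intercal\nabla^2h_x(\theta)w=\mathbf E\big[\langle w,\xi\rangle\,\langle w,\phi(x,a_x(\theta+\xi))\rangle\big].$$

Condition on the component of $\xi$ orthogonal to $w$. The second factor is then a nondecreasing function of the centered Gaussian variable $\langle w,\xi\rangle$. Its limits are $\min_a\langle w,\phi(x,a)\rangle$ and $\max_a\langle w,\phi(x,a)\rangle$. If $x$ is active, these limits differ, and the expectation is positive. By (6), condition (I) holds with $u=w$.

If every $f^{\max}$ lies in $\mathcal V$, then $x\mapsto h_x(\theta)$ is an average of elements of $\mathcal V$, so it lies in $\mathcal V$. So do its derivatives in $\theta$, and (6) gives (E). $\square$

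For the Gaussian class, consider the iteration

$$\theta_{k+1}=\theta_k+\beta\,G(\theta_k)^\dagger\nabla J(\theta_k),\qquad G(\theta):=\sum_s d^{\pi_\theta}(s)\nabla^2h_{o(s)}(\theta),\tag{7}$$

where $\dagger$ denotes the pseudoinverse. This is the analogue of the natural policy gradient [Kakade, 2001]: with log-sum-exp in place of $h_x$, the matrix $G$ is the Fisher matrix of the log-linear softmax.

By *fitted Q-iteration* we mean the iteration that replaces $f\in\mathcal F$ by the least-squares projection of $r+\gamma Pf^{\max}$ onto $\mathcal F$, with any positive weights on $\mathcal S\times\mathcal A$. Our main result is the following equivalence.

**Theorem 2.** *For every subspace $\mathcal V\subseteq\mathbb R^{\mathcal X}$ that contains the constants, the following are equivalent.*

*(a) Fitted Q-iteration converges to $q^*$ in every MDP of $\mathfrak M(\mathcal V)$.*

*(b) $f^{\max}\in\mathcal V$ for every $f\in\mathcal F$.*

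*(c) Some rich policy class has no spurious local maximizer in any MDP of $\mathfrak M(\mathcal V)$.*

*(d) In every MDP of $\mathfrak M(\mathcal V)$, every stationary point of the Gaussian class has value $J^*$. Moreover, for every $\theta_0$, every $\beta>0$ and every $K\ge1$, iteration (7) satisfies*

$$J^*-J(\theta_K)\le\frac1K\left(\frac{D_\phi(\|\theta_0\|_2+\sqrt d)}{\beta(1-\gamma)}+\frac{\max r-\min r}{(1-\gamma)^2}\right).$$

*Proof.* (b) implies (a). Under (b), the Bellman operator preserves $\mathcal F$. The projection has no effect, and the iteration is a contraction with fixed point $q^*$.

(a) implies (b). Suppose that $r\in\mathcal F$ and $r^{\max}\notin\mathcal V$. By (3), there are $\nu_\pm$ that agree on $\mathcal V$ but give different means to $r^{\max}$. Take the states $(\pm,x)$, keep the sign fixed, and draw each next observation from $\nu_\pm$. With reward $r$, this MDP lies in $\mathfrak M(\mathcal V)$, and

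$$q^*((\pm,x),a)=r(x,a)+\frac{\gamma}{1-\gamma}\langle\nu_\pm,r^{\max}\rangle .$$

This depends on the sign, so it is not a limit of elements of $\mathcal F$.

(d) implies (c). The Gaussian class is rich, and its local maximizers are stationary.

(c) implies (b). By Theorem 1, the class in (c) satisfies (E). Since it is rich and $\mathcal V$ is closed, (b) follows.

(b) implies (d). The first assertion follows from Lemmas 1 and 4. For the rate, we adapt the natural gradient analysis of Agarwal et al. [2021], using the perturbed-leader potential $h_x$ [Kalai and Vempala, 2005; Golowich and Moitra, 2024].

The support of $\pi_\theta(\cdot|x)$ does not depend on $\theta$, so neither does the set $\mathcal C$ of visited states. Write $v_k$ and $q_k$ for the value functions of $\pi_{\theta_k}$. By Lemma 1, $q_k=b_k+\langle w_k,\phi\rangle$ for some $b_k$ and $w_k$. By (2) and (6), $\nabla J(\theta_k)=G(\theta_k)w_k$. Thus $\theta_{k+1}=\theta_k+\beta\hat w_k$, where $w_k-\hat w_k\in\ker G(\theta_k)$. Each $h_x$ is convex, so Lemma 4 shows that $q_k(s,a)-\langle\hat w_k,\phi(o(s),a)\rangle$ does not depend on $a$ when $s\in\mathcal C$.

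For $s\in\mathcal C$ and $x=o(s)$, put

$$I_k(s):=\langle\hat w_k,\nabla h_x(\theta_{k+1})-\nabla h_x(\theta_k)\rangle .$$

Convexity gives $I_k(s)\ge0$. Applying (1) from the initial state $s$ gives $v_{k+1}(s)-v_k(s)\ge I_k(s)$. So $J(\theta_k)$ is nondecreasing, and

$$\sum_{k<K}I_k(s)\le\frac{\max r-\min r}{1-\gamma}.\tag{8}$$

Fix any $\bar\theta$, and put $\bar\mu_x:=\nabla h_x(\bar\theta)$. By (6), this vector lies in the convex hull of $\phi(x,\cdot)$. Convexity gives $\beta\langle\hat w_k,\nabla h_x(\theta_{k+1})\rangle\ge h_x(\theta_{k+1})-h_x(\theta_k)$, and we also have $h_x(\theta_K)\ge\langle\theta_K,\bar\mu_x\rangle$. Therefore

$$\beta\sum_{k<K}\langle\hat w_k,\bar\mu_x-\nabla h_x(\theta_{k+1})\rangle\le h_x(\theta_0)-\langle\theta_0,\bar\mu_x\rangle\le D_\phi(\|\theta_0\|_2+\sqrt d).\tag{9}$$

By (1),

$$J(\bar\theta)-J(\theta_k)=\sum_{s\in\mathcal C}d^{\pi_{\bar\theta}}(s)\Big(\langle\hat w_k,\bar\mu_{o(s)}-\nabla h_{o(s)}(\theta_{k+1})\rangle+I_k(s)\Big).$$

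Sum over $k<K$, and use (8), (9), $J(\theta_k)\le J(\theta_K)$ and $\sum_s d^{\pi_{\bar\theta}}(s)=1/(1-\gamma)$. Taking the supremum over $\bar\theta$ gives the stated rate, since $\sup J=J^*$ by Lemma 1. $\square$

We now turn to softmax policies under linear Bellman completeness. For $\mathcal V=\mathcal V_{\max}$, condition (E) has a geometric meaning. If two distributions over observations give the same Minkowski average of the convex hulls of the feature sets, then the policy must have the same expected feature under both. Softmax policies do not respect this.

**Corollary 1.** *Let $|\mathcal A|=N+1\ge3$, and let $u\ne u'$ be vectors in $\mathbb R^d$. Suppose that at some observation $x$, one action has feature $u'$ and the rest have feature $u$. Suppose that at some observation $x'$, one action has feature $u$ and the rest have feature $u'$. Then every rich class of the form*

$$\pi_\theta(a|\cdot)\propto\exp\ell_\theta(\phi(\cdot,a)),$$

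*with a real-valued score $\ell_\theta$ that is $C^1$ in $\theta$, has a spurious local maximizer in some linear Bellman complete MDP.*

*Proof.* Every $g\in\mathcal V_{\max}$ has $g(x)=g(x')$. Choose $r\in\mathcal F$ equal to $0$ at feature $u$ and to $1$ at feature $u'$. With $\lambda:=\exp(\ell_\theta(u')-\ell_\theta(u))$,

$$2\delta(r^{\pi_\theta})\ge r^{\pi_\theta}(x')-r^{\pi_\theta}(x)=\frac{N\lambda}{1+N\lambda}-\frac{\lambda}{N+\lambda}>0 .$$

So (E) fails at every $\theta$, and Theorem 1 applies. $\square$

The loss can be almost total. Take $\mathcal X=\{x,x'\}$, so that rewards lie in $[0,1]$, and take the log-linear softmax at $\theta_0=0$. Lemma 3 gives a local maximizer arbitrarily near the uniform policy, whose normalized loss is at least $\frac{N-1}{N+1}-\varepsilon$. In the same MDP, every Bellman backup of an element of $\mathcal F$ equals $r$ plus a constant. One step of fitted Q-iteration therefore finds an optimal policy.

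Repeated features are not needed for the log-linear softmax to fail. Take two actions, $d=1$, $\mathcal X=\{1,2,3\}$ and $\phi(x,\cdot)=(0,x)$. Then $\mathcal V_{\max}$ consists of the affine functions of $x$, while $\phi^{\pi_\theta}(x)=x/(1+e^{-\theta x})$. The second difference of this function in $x$ has derivative $1/2$ at $\theta=0$, so (E) fails. It also fails for the softmax with a separate logit for every observation and action. That class contains every Gaussian policy of this example, so enlarging a policy class can create spurious local optima.

Hidden memory and long horizons are not needed for this failure either. Fix any $\gamma>1/2$, put $\alpha:=2(1-\gamma)$, and let $N$ be odd. Consider four fully observed states, $N+1$ actions, a scalar feature, and reward $r=\phi$.

- State $s_3$ is absorbing, and its features are $0$.
- At $s_1$, one action has feature $1$ and the rest have feature $0$. At $s_2$, the roles of $0$ and $1$ are reversed. In both states, feature $1$ keeps the state and feature $0$ leads to $s_3$.
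- At the initial state $s_0$, half of the actions have feature $1$ and lead to $s_1$. The others have feature $\alpha$, and lead to $s_2$ with probability $\alpha$ and to $s_3$ otherwise.

For $f=b+w\phi$ we have $Pf^{\max}=b+\max(w,0)\phi$, so this MDP is Bellman complete. The log-linear softmax has

$$J(\theta)=\frac{p_0}{1-\gamma p_1}+\frac{(1-p_0)\alpha}{1-\gamma p_2},$$

where

$$p_0=\frac1{1+e^{-(1-\alpha)\theta}},\qquad p_1=\frac{e^\theta}{N+e^\theta},\qquad p_2=\frac{Ne^\theta}{1+Ne^\theta}.$$

As $N\to\infty$, $J\to2-p_0$ pointwise. So for large $N$ we have $J(-1)>J(0)>\alpha=\lim_{\theta\to-\infty}J(\theta)$, and $J$ has a local maximizer in $(-\infty,0)$. Its value is at most $2$, whereas $\sup J=1/(1-\gamma)$.

Finally, the principle that convergence of value iteration permits a benign landscape does not extend to nonlinear value classes.

**Corollary 2.** *Let $\mathcal X=\mathcal A=\{1,2\}$, with*

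$$\phi(1,1)=(1,1),\quad\phi(1,2)=(0,0),\quad\phi(2,1)=(1,0),\quad\phi(2,2)=(0,1).$$

*Let $\mathcal F_0:=\{b+t\phi_i:b,t\in\mathbb R,\ i\in\{1,2\}\}$ be the one-sparse value class. Every MDP over $\mathcal X$ with reward in $\mathcal F_0$ is Bellman complete for $\mathcal F_0$. Yet every policy class that is rich for $\mathcal F_0$ has a spurious local maximizer in one of these MDPs.*

*Proof.* For $f\in\mathcal F_0$, the function $f^{\max}$ is constant. So $r+\gamma Pf^{\max}\in\mathcal F_0$ whatever the transitions are.

The greedy policy $\pi$ for $\phi_1$ always takes action $1$, and $\phi_2^\pi=(1,0)$ is not constant. By richness, $\phi_2^{\pi_{\theta_0}}$ is nonconstant for some $\theta_0$. If $\pi_\theta$ is constant near $\theta_0$, use (5) with $f=\phi_1$ and $\nu$ uniform. Otherwise, apply Lemma 3 with $r=\phi_2$ and with $\mathcal V$ the constants. $\square$

Three limits of these results should be noted. First, the necessity statements concern whole families and use their unbounded state sets and horizons. A single MDP that is not Bellman complete may still have a benign landscape. Second, assumptions that tie the dynamics to one particular reward, such as linearity of all $q^\pi$ for that reward, are not linear backup assumptions. Third, the rate in Theorem 2 is for exact, preconditioned gradients. We make no convergence claim for unpreconditioned or sampled gradient ascent.

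## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98).

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5).

Golowich, N. and Moitra, A. (2024). The role of inherent Bellman error in offline reinforcement learning with linear function approximation. *arXiv preprint arXiv:2406.11686*.

Grimm, C., Barreto, A., Singh, S., and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. In *Advances in Neural Information Processing Systems*.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. In *Conference on Learning Theory*.

Kakade, S. (2001). A natural policy gradient. In *Advances in Neural Information Processing Systems*.

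Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3).

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2).

Lin, M. Q., et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. *arXiv preprint arXiv:2505.03155*.

Mei, J., Dai, B., Agarwal, A., Ghavamzadeh, M., Szepesvári, C., and Schuurmans, D. (2023). Ordering-based conditions for global convergence of policy gradient methods. In *Advances in Neural Information Processing Systems*.

Müller, J. and Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *International Conference on Learning Representations*.

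Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9.

Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems*.

Thomas, P. S. (2014). Bias in natural actor-critic algorithms. In *International Conference on Machine Learning*.

Xie, T., Bai, Y., and Thomas, P. S. (n.d.). Policy gradient has no spurious local optima. Manuscript.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. In *International Conference on Machine Learning*.
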